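# Terminal Velocity Ambiguity: The Sharp Worst-Case Wasserstein Exponent for Lipschitz Two-Time Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Terminal Velocity Matching (TVM) bounds the 2-Wasserstein error of a generator by its training loss, at a cost exponential in a Lipschitz constant. We determine how far this cost can be lowered when the whole two-time network is Lipschitz and the sampler may do anything with it. We consider a Gaussian prior, data with a Lipschitz marginal velocity, and an unguided population excess loss of at most $\varepsilon^2$ at every pair of times. For $L$-Lipschitz networks, the best guarantee that is linear in $\varepsilon$ and holds in all dimensions is
$$W_2\le \varepsilon\,\exp\big((1+o(1))\sqrt{L\log L}\big),\qquad L\to\infty .$$
The ordinary few-step sampler attains it on a quadratic time grid. No sampler does better, even with unlimited computation, because a single network can fit two distant, strongly log-concave distributions. In sufficiently high dimension $D$, we also construct a network with per-coordinate loss $e^{-c\sqrt{L\log L}}$ for both the standard Gaussian and a distribution at distance at least $c\sqrt D$ from it. Self-distilled matching of the initial velocity has a factor linear in $L$, so the two objectives are separated superpolynomially in the worst case.

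## 1 Introduction

*If a Lipschitz network has small Terminal Velocity Matching loss, how accurately does it determine the data?* Zhou et al. (2025) train one network to represent both a velocity field and its flow map, and they bound the Wasserstein error of one-step samples by the training loss. Their proof loses a factor exponential in the Lipschitz constant $L$ of the learned velocity. So does the earlier bound of Boffi et al. (2025) for Lagrangian self-distillation.

There are two reasons to hope for a much smaller factor. The theorem uses Lipschitz continuity only where the two time inputs coincide, whereas the normalization layers that accompany TVM act at all pairs of times. The theorem also treats a single jump, whereas a sampler may combine many jumps, inject noise, or inspect the weights. In the extreme case of an exactly zero terminal velocity error, the flow of the learned velocity equals the network's own $(1+L)$-Lipschitz map, and errors cannot grow exponentially. This suggests that a polynomial factor might be possible.

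We show that the optimal factor is $\exp((1+o(1))\sqrt{L\log L})$. More generally, suppose the velocity is $L$-Lipschitz and the full network is $H$-Lipschitz, with $L\le H\le e^{o(L)}$. Then the optimal exponent is $(1+o(1))\sqrt{L\log(H^2/L)}$. These are worst-case statements over all dimensions. They concern the unguided population loss, bounded at every pair of times, and samplers that see the network but not the data.

The main contribution is the lower bound. We construct one network that has small loss for two distant data distributions, so any sampler must be wrong about one of them. The network uses one extra coordinate as a timer, which switches off part of its own velocity field during a long jump. TVM evaluates its target at the point that the network itself produced, so the terminal velocity term accepts the altered trajectory.

## 2 Preliminaries: Terminal Velocity Matching

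Let $x_0\sim p_0$ and $x_1\sim\mathcal N(0,I_D)$ be independent. Let $p_t$ be the law of $x_t=(1-t)x_0+tx_1$, and let $u(x,t)=\mathbb E[x_1-x_0\mid x_t=x]$. We call $p_0$ *regular* if it has a finite second moment and $u$ is continuous on $\mathbb R^D\times[0,1]$ and Lipschitz in $x$, uniformly in $t$. The flow $\psi_{t,s}$ of $u$ then carries $p_t$ to $p_s$. We write $|\cdot|$ for the Euclidean norm and $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$.

A *network* is a continuous function $F(x,t,s)\in\mathbb R^D$, defined for $0\le s\le t\le1$. Its jump map and velocity are
$$X_{t,s}(x)=x+(s-t)F(x,t,s),\qquad u_F(x,t)=F(x,t,t),$$
and we require $\partial_sX$ to exist and be continuous. We call $F$ an *$(L,H)$-network* if every $u_F(\cdot,t)$ is $L$-Lipschitz and every $F(\cdot,t,s)$ is $H$-Lipschitz.

After subtracting the conditional variance of $x_1-x_0$, which does not depend on the network, the per-time TVM loss is
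$$\mathcal E^{t,s}(F,p_0)=\underbrace{\mathbb E\big|\partial_sX_{t,s}(x_t)-u_F(X_{t,s}(x_t),s)\big|^2}_{\text{terminal term}}+\underbrace{\mathbb E\big|u_F(x_s,s)-u(x_s,s)\big|^2}_{\text{Flow Matching term}}.\tag{1}$$
Stop-gradients do not affect this value. We take the proxy network to be $F$ itself and set
$$\varepsilon(F,p_0)=\sup_{0\le s\le t\le1}\sqrt{\mathcal E^{t,s}(F,p_0)} .$$

## 3 Terminal Velocity Ambiguity

A *sampler* is any rule $\mathcal S$ that assigns a probability law $\mathcal S(F)$ to a network. It may know $L$ and $H$, and its cost is unrestricted. Let $\mathcal K(L,H)$ be the infimum of the numbers $K$ for which some sampler satisfies
$$W_2(\mathcal S(F),p_0)\le K\,\varepsilon(F,p_0)$$
for every dimension, every regular $p_0$ and every $(L,H)$-network $F$.

Throughout, $H=H(L)$ and
$$L\to\infty,\qquad H\ge L,\qquad \log H=o(L).\tag{2}$$
Define
$$\ell=\log(H/\sqrt L),\qquad \Gamma=\sqrt{2L\ell}=\sqrt{L\log(H^2/L)} .$$
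Under (2) we have $\log L\le2\ell=o(\Gamma)$ and $\Gamma=o(L)$.

**Theorem 1 (Optimal factor).** *Under (2),*
$$\log\mathcal K(L,H)=(1+o(1))\,\Gamma .$$
*In particular, $\mathcal K(L,L)=\exp\big((1+o(1))\sqrt{L\log L}\big)$.*

All proofs are in Appendix A.

**One network, two distributions.** The lower bound comes from the following example.

**Theorem 2 (Ambiguity at the sharp rate).** *Assume (2) and fix $\kappa\in(0,1)$. There is $b=b(\kappa)\ge1$ with the following property for all large $L$ and every $D\ge e^{4\Gamma}$. Let $p^-=\mathcal N(0,b^2I_D)$. There are a regular, strongly log-concave product distribution $p^+$ and an $(L,H)$-network $F$ such that*
$$\max_\pm\varepsilon(F,p^\pm)\le\sqrt D\,e^{-(1-\kappa)\Gamma},\qquad W_2(p^+,p^-)\ge\sqrt D\,\Gamma^{-3}.$$
*For both distributions and all $(t,s)$, the terminal term in (1) is at most $4b^2L^4$.*

For example, take $H=L$, $\Gamma=\frac14\log D$ and $\kappa=\frac1{10}$. For large $D$, a Lipschitz constant below $(\log D)^2$ already forces every sampler to amplify $\varepsilon$ by at least $D^{1/5}$ on one of the two distributions.

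**A gap on the scale of the data.** The per-coordinate distance in Theorem 2 decreases polynomially in $L$. It can be made constant, at the cost of log-concavity and the sharp constant in the exponent.

**Theorem 3 (Ambiguity at constant distance).** *Assume (2). There is an absolute constant $c>0$ such that, for all large $L$, the following holds for infinitely many $D$. Let $p^-=\mathcal N(0,I_D)$. There are a regular $p^+$ and an $(L,H)$-network $F$ such that*
$$\max_\pm\varepsilon(F,p^\pm)\le\sqrt D\,e^{-c\Gamma},\qquad W_2(p^+,p^-)\ge c\sqrt D .$$
*For both distributions and all $(t,s)$, the terminal term is at most $4L^4$.*

Thus a per-coordinate loss smaller than every inverse power of $L$ does not guarantee a per-coordinate sampling error that tends to zero.

**Changing the training weights.** Both examples have small loss at every pair $(t,s)$, so they remain examples under every time-sampling distribution. Their terminal terms do not grow with $D$. The lower bounds therefore also survive multiplying that term by any weight that is independent of the dimension.

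**Sampling.** The upper bound in Theorem 1 is attained by composing jumps on a quadratic grid:
$$n=\big\lceil\sqrt{2L/\ell}\,\big\rceil,\qquad t_i=1-(i/n)^2,\qquad \hat x_0\sim\mathcal N(0,I_D),\qquad \hat x_i=X_{t_{i-1},t_i}(\hat x_{i-1}).\tag{3}$$
For $H=L$ this takes $\lceil2\sqrt{L/\log L}\,\rceil$ evaluations. Further computation cannot improve the leading term of the worst-case exponent.

## 4 Challenges in the Construction

This section explains the proof informally.

**Sharing a velocity field.** We take many independent copies of two low-dimensional laws. The empirical distribution of the blocks then reveals which law a noisy input came from. A single field can follow the correct velocity for each law. Its Lipschitz constant is roughly the difference of the velocities divided by the Wasserstein distance between the noisy laws (Lemma 1).

**Keeping the jump map Lipschitz.** The shared field pulls nearby points exponentially far apart, so its exact flow is not an admissible network. We add a coordinate on which the learned velocity has a small bias and is unstable at a rate close to $L$. During a jump of length $h$, this coordinate grows to about $\Delta e^{Lh}$, where $\Delta$ is the scale of the error. Once it exceeds the size of the non-Gaussian part of the field, a Lipschitz gate can remove that part. Every training input starts with the timer near zero (Lemma 2).

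Suppose the two noisy laws are at distance $\Delta e^{A(t)}$. The gate closes after time about $A/L$, during which the flow expands distances by $\exp(|A'|A/L)$. The admissible expansion is about $H/\sqrt L=e^\ell$. Equating the two gives $|A'|A=L\ell$, that is,
$$A(t)=\Gamma\sqrt{1-t}.$$

**Obtaining this profile from data.** We may choose the data, but Gaussian smoothing then determines the whole path $p_t$. The log-amplitude of a sinusoidal density perturbation is affine in the posterior variance of $x_0$. For a wide Gaussian and $t$ away from $1$, the function $\sqrt{1-t}$ is convex in that variance. We approximate it by finitely many tangent lines, using one frequency for each (Lemma 3).

**Reaching constant distance.** High-frequency perturbations move mass only a short way. For Theorem 3 we use a fixed frequency and choose its signs from a linear code. Limited independence hides the code at high noise, while its low rate separates it from the Gaussian at low noise (Lemma 4).

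## 5 Connection to Prior Works

**TVM and Lagrangian self-distillation.** The closest results are Theorem 1 of Zhou et al. (2025) and the Wasserstein bounds of Boffi et al. (2024, 2025). For Lagrangian self-distillation, Boffi et al. (2025) state a factor $4e^{1+2L}$ between the loss and $W_2^2$. These are upper bounds for one jump under a Lipschitz assumption on the velocity. Theorem 1 identifies how much can be gained by controlling the full network and choosing the best sampler.

**Initial velocity matching.** MeanFlow (Geng et al., 2025) and Eulerian self-distillation (Boffi et al., 2025) differentiate in the starting time. Consider the self-distilled residual, which uses the learned velocity. If $X_{t,0}(x)$ is locally Lipschitz in $(x,t)$, then
$$W_2(X_{1,0}\#p_1,p_0)\le\int_0^1\Big(\big\|\partial_tX_{t,0}+\nabla X_{t,0}\,u_F\big\|_{L^2(p_t)}+(1+H)\|u_F-u\|_{L^2(p_t)}\Big)dt.\tag{4}$$
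This is the known Eulerian argument (Boffi et al., 2024; Ruscio et al., 2026), which we recall in Appendix A.8. Our networks have this local Lipschitz property. For $H=L$, on the same class of networks, initial velocity matching therefore has factor $O(L)$ with one evaluation. Terminal velocity matching has a superpolynomial factor with any number of evaluations.

## 6 Related Works

**Error propagation.** Exponential stability estimates for Flow Matching appear in Albergo and Vanden-Eijnden (2023) and Benton et al. (2024). Weighting each local error by the Lipschitz constants of later jumps is also standard; see Wang et al. (2026, Corollary 5.2) for MeanFlow. Our upper bound applies that recursion on the grid (3).

**Limits of small training error.** Cao et al. (2026) show that Langevin dynamics can fail in high dimension despite an accurate score. Y. Zhou (2026) shows that discretized samplers can diverge in Wasserstein distance despite small error on the training marginals. Like them, we exploit regions that those marginals rarely visit. Their results concern particular samplers, and the lower bounds of Xun and Price (2026) restrict the number of queries. Ours apply to every sampler and satisfy the additional constraints of a Lipschitz two-time network.

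**Tools.** The reduction to two hypotheses follows Le Cam's method. Oscillating perturbations are classical in lower bounds for deconvolution (Fan, 1991), and our code comes from the Gilbert–Varshamov argument. We also use the empirical Wasserstein estimates of Fournier and Guillin (2015) and the HWI inequality of Otto and Villani (2000).

## 7 Conclusion

For $L$-Lipschitz two-time networks, a uniformly small TVM loss determines the data up to a worst-case factor $\exp((1+o(1))\sqrt{L\log L})$. A dimension-free polynomial guarantee needs a different objective or further assumptions. Changing the sampler or the time distribution cannot provide one.

The examples are high-dimensional Lipschitz functions, and we do not claim that training a transformer produces them. The upper bound needs the loss at the starting times in (3), which an average over time alone does not control. We leave open the exact exponent when $\log H$ is proportional to $L$, and the best exponent in Theorem 3.

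## A Theorems and Derivations

Constants $c,C>0$ may change from line to line. They may depend on the fixed parameters $b$ and $\delta$, but not on $L$, $H$, the times or the dimensions.

### A.1 Perturbations of a Gaussian

Fix $b\ge1$ and put
$$\sigma_t^2=t^2+b^2(1-t)^2,\qquad m_t=\frac{\sigma_t'}{\sigma_t},\qquad \alpha_t=\frac{b^2(1-t)}{\sigma_t^2},\qquad r_t=\frac{b^2t^2}{\sigma_t^2}.$$
Then $|m_t|\le C$ and
$$r_t'=\frac{2b^4t(1-t)}{\sigma_t^4}=\frac{2t}{1-t}\,\alpha_t^2.\tag{5}$$
The data law $\nu^-=\mathcal N(0,b^2I_k)$ has marginals $\nu_t^-=\mathcal N(0,\sigma_t^2I_k)$ and velocity $m_ty$. Given $x_t=y$, the law of $x_0$ is $\mathcal N(\alpha_ty,r_tI_k)$.

Let $\nu^+=f_0\nu^-$ be a probability law, where $f_0$ is smooth, bounded above and away from zero, and has bounded derivatives. By Bayes' rule its marginals are
$$\nu_t^+=f_t\nu_t^-,\qquad f_t(y)=\mathbb E f_0(\alpha_ty+\sqrt{r_t}\,\xi),\qquad \xi\sim\mathcal N(0,I_k).\tag{6}$$
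For any data law, Tweedie's formula gives $u(y,t)=-(y+t\nabla\log p_t(y))/(1-t)$. The velocity of $\nu^+$ is therefore $m_ty+e_t(y)$, where
$$e_t(y)=-\frac{t}{1-t}\nabla\log f_t(y)=-\frac{b^2t}{\sigma_t^2}\,\frac{\mathbb E\nabla f_0(\alpha_ty+\sqrt{r_t}\,\xi)}{f_t(y)}.\tag{7}$$
The last expression shows that $\nu^+$ is regular. We write $W(t)=W_2(\nu_t^+,\nu_t^-)$.

Products of regular laws are regular, and their velocities act block by block. The squared Wasserstein distance between two products is at least the sum of the squared distances between their factors.

### A.2 One Velocity Field for Two Distributions

For $y=(y_1,\dots,y_d)\in(\mathbb R^k)^d$, let $\hat\nu_y=\frac1d\sum_i\delta_{y_i}$. Define
$$\tau_d=\sup_{t,\pm}\Big(\mathbb E_{y\sim(\nu_t^\pm)^{\otimes d}}\,W_2^2(\hat\nu_y,\nu_t^\pm)\Big)^{1/2}.$$
We use Fournier and Guillin (2015, Theorem 1) with transport exponent $2$ and moment exponent $6$. For a law on $\mathbb R^k$ with sixth moment $M_6$, it bounds the expectation above by $CM_6^{1/3}d^{-1/2}$ if $k=1$, and by $C_kM_6^{1/3}d^{-2/k}$ if $k\ge5$. Hence
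$$\tau_d\le Cd^{-1/4}\ \text{ if }k=1\text{ and }f_0\le2,\qquad \tau_d\to0\ \text{ for fixed }k\ge5\text{ and fixed }f_0.\tag{8}$$

**Lemma 1.** *Suppose every $e_t$ is $K$-Lipschitz and*
$$\|e_t\|_{L^2(\nu_t^+)}\le B(t)W(t)+\eta\qquad(0\le t\le1),$$
*where $B\ge0$ is continuous and $\eta\ge0$. For every $d$ there is a continuous $g:\mathbb R^{kd}\times[0,1]\to\mathbb R^{kd}$ with*
$$\operatorname{Lip}g(\cdot,t)\le K+B(t),\qquad |g(y,t)|\le\sqrt d\,\|e_t\|_\infty .$$
*For each of the data laws $(\nu^\pm)^{\otimes d}$, the field $m_ty+g(y,t)$ has $L^2$ velocity error at time $t$ at most*
$$\sqrt d\,\big(\eta+(K+B(t))\tau_d\big).$$

*Proof.* Let $\mathbf e_t(y)=(e_t(y_1),\dots,e_t(y_d))$. Let $\Pi_\rho$ be the projection onto the centered ball of radius $\rho$, and set
$$\rho(y,t)=\sqrt d\,B(t)\,W_2(\hat\nu_y,\nu_t^-),\qquad g(y,t)=\Pi_{\rho(y,t)}\,\mathbf e_t(y).$$
The projection is 1-Lipschitz in the point and in the radius, and it does not increase norms. Matching blocks with the same index gives $\sqrt d\,W_2(\hat\nu_y,\hat\nu_{y'})\le|y-y'|$. This proves the two bounds on $g$. Continuity in $t$ follows from that of $B$, $e_t$ and $\nu_t^-$.

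For $\nu^-$, the velocity error is $|g|\le\rho$, and $\|\rho\|_2\le\sqrt d\,B(t)\tau_d$.

For $\nu^+$, the error is $|g-\mathbf e_t|=(|\mathbf e_t|-\rho)_+$. Write $V=W_2(\hat\nu_y,\nu_t^+)$. Since $e_t$ is $K$-Lipschitz,
$$\frac{|\mathbf e_t(y)|}{\sqrt d}=\|e_t\|_{L^2(\hat\nu_y)}\le B(t)W(t)+\eta+KV .$$
The triangle inequality gives $\rho/\sqrt d\ge B(t)(W(t)-V)$. The error is thus at most $\sqrt d\,(\eta+(K+B(t))V)$, and $\|V\|_2\le\tau_d$. ∎

### A.3 The Timer

Fix $\delta\in(0,1)$ and define
$$a(t)=\sqrt{\max(1-t,\delta)},\qquad M=(1-\delta)\Gamma .$$

**Lemma 2.** *Assume (2). The following holds for all large $L$, in every dimension $D\ge2$. Let $\mu^\pm$ be regular laws on $\mathbb R^{D-1}$, let $\Delta\ge L$, and let $g$ be continuous. Suppose that, for all $t$,*

- *(a) $\operatorname{Lip}g(\cdot,t)\le M/(2a(t))$;*
- *(b) $|g(y,t)|\le R(t):=\Delta e^{Ma(t)}$ for all $y$;*
- *(c) $m_ty+g(y,t)$ has $L^2$ velocity error at most $\Delta$ for both $\mu^+$ and $\mu^-$.*

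*Then there is an $(L,H)$-network $F$ on $\mathbb R^D$ such that $\varepsilon(F,p^\pm)\le CL\Delta$, where $p^\pm=\mu^\pm\otimes\mathcal N(0,b^2)$. Its terminal term is at most $4b^2L^4$ for both laws and all $(t,s)$.*

*Proof.* **Construction.** Write $x=(y,q)$ with $q\in\mathbb R$. Put
$$\Lambda=(1-\delta)L,\qquad T(h)=\Delta(e^{\Lambda h}-1),\qquad \chi(q,t)=\big(1-|q|/R(t)\big)_+ .$$
By (b), for all $y,q,q',t$,
$$|\chi(q,t)-\chi(q',t)|\,|g(y,t)|\le\big||q|-|q'|\big|.\tag{9}$$
Define $X_{t,s}(y,q)=(Y_s,Q_s)$ by
$$Q_s=(1+\Lambda(t-s))\,q+T(t-s),$$
$$\partial_sY_s=m_sY_s+\chi\big(|q|+T(t-s),\,s\big)\,g(Y_s,s),\qquad Y_t=y.\tag{10}$$
The right side of (10) is continuous and globally Lipschitz in $Y_s$. Hence $X$ is well defined and $\partial_sX$ is continuous.

Let $F(x,t,s)$ be the average of $\partial_vX_{t,v}(x)$ over $v\in[s,t]$, extended continuously to $s=t$. This is a network with jump map $X$ and velocity
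$$u_F((y,q),t)=\big(m_ty+\chi(q,t)g(y,t),\ -\Lambda(q+\Delta)\big).\tag{11}$$

**Lipschitz constant of the velocity.** By (a) and (9), the map (11) has Lipschitz constant at most $\Lambda+C+CM$. This is at most $L$ for large $L$, since $M=o(L)$.

**Lipschitz constant of the network.** Fix $t$ and let
$$s_*=\inf\{s\in[0,t]:T(t-s)<R(s)\}.$$
The set contains $t$. For $s<s_*$ the gate in (10) is zero, whatever the value of $q$. By continuity $T(t-s_*)\le R(s_*)$, so
$$\Lambda(t-s_*)\le Ma(s_*)+1 .$$
In particular $t-s_*=o(1)$, and therefore $a(s_*)=(1+o(1))a(t)$, uniformly in $t$. Since $a$ is nonincreasing, for large $L$,
$$\int_{s_*}^t\frac{M}{2a(v)}\,dv\le\frac{M(t-s_*)}{2a(t)}\le(1+o(1))\frac{M^2}{2\Lambda}=(1+o(1))(1-\delta)\ell\le(1-\delta/2)\ell.\tag{12}$$

Let $Z_s$ be the difference of the solutions of (10) for two inputs $x=(y,q)$ and $x'=(y',q')$. By (a) and (9),
$$|\partial_sZ_s|\le\Big(C+\frac{M}{2a(s)}\mathbf 1_{s\ge s_*}\Big)|Z_s|+|q-q'|.\tag{13}$$
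Grönwall's inequality and (12) give $|Z_s|\le Ce^{(1-\delta/2)\ell}|x-x'|$. Substitute this into (13) and average over the jump. The $y$-component of $F$ then has Lipschitz constant at most
$$CMe^{(1-\delta/2)\ell}\le CH\sqrt{2\ell}\,e^{-\delta\ell/2}=o(H).$$
The $q$-component is $\Lambda$-Lipschitz. The total is at most $(1-\delta)L+o(H)\le H$.

**Terminal term.** Put $h=t-s$. In the last coordinate, the residual is
$$\partial_sQ_s+\Lambda(Q_s+\Delta)=\Lambda^2hq .$$
In the other coordinates, it is
$$\big[\chi(|q|+T(h),s)-\chi(Q_s,s)\big]\,g(Y_s,s).$$
By (9), the latter has norm at most $|q|+|Q_s-T(h)|\le(2+\Lambda)|q|$. The full residual thus has norm at most $2L^2|q|$ at every input. Under either training marginal, $\mathbb Eq^2=\sigma_t^2\le b^2$. This gives the bound $4b^2L^4$.

**Flow Matching term.** By (9), $|\chi(q,t)g-g|\le|q|$. With (c), the $L^2$ error in the $y$-coordinates is at most $\Delta+b$. In the last coordinate the true velocity is $m_tq$, so the error is at most $\Lambda\Delta+(\Lambda+C)b$. Since $\Delta\ge L$, these bounds and the terminal bound give $\varepsilon(F,p^\pm)\le CL\Delta$. ∎

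### A.4 Realizing the Square-Root Profile

**Lemma 3.** *Fix $\delta\in(0,1/4)$, and take $b=2/\delta$ and $k=1$. For all large $P$ there is a strongly log-concave $\nu^+=f_0\nu^-$ as in A.1, with $f_0\le2$, such that:*

1. *$\operatorname{Lip}e_t\le1$ and $\|e_t\|_\infty\le e^{P(a(t)-1+\delta)}$ for $t\in[0,1]$;*
2. *$\|e_t\|_{L^2(\nu_t^+)}\le(1+2\delta)\dfrac{P}{2a(t)}\,W(t)$ for $t\in[0,1-\delta]$;*
3. *$W(0)\ge cP^{-5/2}$.*

*Proof.* Here $o(1)$ refers to $P\to\infty$ and is uniform in $t$.

**Tangent lines.** On $(0,1-\delta]$ define
$$J(t)=\frac1{a(t)\,r_t'}=\frac{\sigma_t^4}{2b^4t(1-t)^{3/2}} .$$
On this interval $\sigma_t^2\ge4$. Using $(\sigma_t^2)'=2(t-\sigma_t^2)/(1-t)$, we find
$$(\log J)'(t)=\frac{4t/\sigma_t^2-5/2}{1-t}-\frac1t<0 .$$
For $z\in(0,1-\delta]$, put
$$\lambda_z(t)=a(z)-\tfrac12J(z)(r_t-r_z).$$
Since $a'(z)=-\frac12J(z)r_z'$, we have
$$\partial_z\lambda_z(t)=-\tfrac12J'(z)(r_t-r_z).$$
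For $0<t\le1-\delta$, the function $z\mapsto\lambda_z(t)$ is therefore strictly increasing up to $z=t$ and decreasing afterwards. Its maximum is $a(t)$. We use continuity at $t=0$, and the fact that $\lambda_z$ is decreasing in $t$ for $t>1-\delta$, to conclude that
$$\lambda_z(t)\le a(t)\qquad(0\le t\le1).\tag{14}$$

Choose $\delta=z_1<\dots<z_N=1-\delta$ with $J(z_j)\le(1+\delta)J(z_{j+1})$. This grid depends only on $\delta$. Abbreviate $\lambda_j=\lambda_{z_j}$. For $t\in[0,1-\delta]$, each index $j$ falls into one of two cases.

- **(I)** If $j<N$ and $z_{j+1}\le t$, then $\lambda_j(t)\le\lambda_{j+1}(t)-c$. This follows from strict monotonicity in $z$ and compactness of $[z_{j+1},1-\delta]$.
- **(II)** Otherwise $J(z_j)r_t'\le(1+\delta)/a(t)$. For $t>0$ this follows from $J(z_j)\le(1+\delta)J(t)$. For $t=0$ it follows from $r_0'=0$.

**The density.** Let $\lambda_*=\max_j\lambda_j(0)$. Then $\lambda_*\ge\lambda_1(\delta)=a(\delta)\ge1-\delta$. Define
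$$A_j(t)=P^{-2}e^{P(\lambda_j(t)-\lambda_*)},\qquad \omega_j(t)=\alpha_t\sqrt{PJ(z_j)},$$
$$f_t(y)=1+\sum_{j=1}^NA_j(t)\sin(\omega_j(t)y).$$
We have $\alpha_0=1$, $r_0=0$ and $A_j(t)=A_j(0)e^{-PJ(z_j)r_t/2}$, so this family satisfies (6).

Since $A_j\le P^{-2}$ and $\omega_j\le C\sqrt P$, the function $f_t-1$ and its first two spatial derivatives are $O(1/P)$. The perturbation is odd, so $\nu^+$ is a probability law. Its negative log-density has second derivative $b^{-2}+O(1/P)$, so it is strongly log-concave.

We also have $\frac{t}{1-t}\omega_j(t)\le C\sqrt P$. By (7) and (14),
$$|e_t'|\le C/P,\qquad |e_t|\le C\sqrt P\sum_jA_j(t)\le CP^{-3/2}e^{P(a(t)-1+\delta)} .$$
This proves statement 1.

**Size of the velocity difference.** From now on $t\le1-\delta$. The frequencies and their pairwise gaps are then of order $\sqrt P$. Under $\nu_t^-$, the Gaussian characteristic function gives
$$\mathbb E[\sin(\omega_iy)\sin(\omega_jy)]=\tfrac12\mathbf 1_{i=j}+O(e^{-cP}),\tag{15}$$
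and the same estimate holds for cosines. Put
$$w_j=A_j/\omega_j,\qquad w^2=\tfrac12\sum_jw_j^2 .$$
By (5) and (7),
$$e_t(y)=-\frac1{f_t(y)}\sum_j\frac{PJ(z_j)r_t'}{2}\,w_j\cos(\omega_jy).$$
An index in case (I) has $w_j\le Ce^{-cP}w$. For an index in case (II), the coefficient $PJ(z_j)r_t'/2$ is at most $(1+\delta)P/(2a(t))$. With (15) and $f_t=1+o(1)$, this yields
$$\|e_t\|_{L^2(\nu_t^+)}\le(1+\delta+o(1))\frac{P}{2a(t)}\,w.\tag{16}$$

**Size of the Wasserstein distance.** Let $\varphi(y)=\sum_j(w_j/\omega_j)\sin(\omega_jy)$. By (15),
$$\int\varphi\,d(\nu_t^+-\nu_t^-)=(1+o(1))w^2,\qquad \|\varphi'\|_{L^2(\nu_t^-)}=(1+o(1))w .$$
Moreover $\|\varphi''\|_\infty\le\sum_jA_j=o(1)$. Take an optimal coupling and expand $\varphi$ around the point with law $\nu_t^-$. Taylor's theorem and Cauchy–Schwarz give
$$(1-o(1))w^2\le(1+o(1))\,w\,W(t)+o(1)\,W(t)^2 .$$
Hence $W(t)\ge(1-o(1))w$. Together with (16), this proves statement 2.

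At $t=0$, some $A_j$ equals $P^{-2}$, so $w\ge cP^{-5/2}$. This proves statement 3. ∎

### A.5 A Code at Constant Distance

**Lemma 4.** *Take $b=1$. For all large $k$ there is a law $\nu^+=f_0\nu^-$ on $\mathbb R^k$ as in A.1 such that, with absolute constants and for all $t\in[0,1]$:*

1. *$\operatorname{Lip}e_t\le Ck$ and $\|e_t\|_\infty\le C\sqrt k$;*
2. *$\|e_t\|_{L^2(\nu_t^+)}\le Ck\,W(t)+e^{-k}$;*
3. *$W(0)\ge c\sqrt k$.*

*Proof.* **The code.** Let $k'=\lfloor k/200\rfloor$ and choose a uniformly random $k\times k'$ matrix $G$ over $\mathbb F_2$. A given nonempty set of rows sums to zero with probability $2^{-k'}$. There are at most $(e/c_0)^{c_0k}$ sets of at most $c_0k$ rows, which is less than $2^{k'}$ for a small absolute $c_0>0$. We can therefore fix $G$ so that no such nonempty set sums to zero.

Let $\gamma=(-1)^{Gv}\in\{\pm1\}^k$, with $v$ uniform in $\mathbb F_2^{k'}$, and let $\mathcal C$ be the support of $\gamma$. Then
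$$\log|\mathcal C|\le k/200,\qquad \mathbb E_\gamma\prod_{i\in S}\gamma_i=0\quad\text{for }1\le|S|\le c_0k.\tag{17}$$
Fix $\Omega\ge2$ with $2e^{-c_0\Omega^2/4}\le e^{-2}$. Put $A_t=\frac12e^{-\Omega^2r_t/2}$ and $\omega_t=\Omega\alpha_t$, and define
$$f_t^\gamma(y)=\prod_{i=1}^k\big(1+A_t\gamma_i\sin(\omega_ty_i)\big),\qquad f_t=\mathbb E_\gamma f_t^\gamma .$$
Each $f_0^\gamma$ is a probability density relative to $\nu^-$, and the family $f_t$ satisfies (6). Both $\omega_t$ and $\frac t{1-t}\omega_t$ are at most $2\Omega$.

**Derivatives.** Each entry of $\nabla\log f_t^\gamma$ has absolute value at most $\omega_t$. Its Jacobian is diagonal, with norm at most $2\omega_t^2$.

Weight the codewords in proportion to $f_t^\gamma(y)$. Then $\nabla\log f_t$ is the weighted mean of $\nabla\log f_t^\gamma$. The Hessian of $\log f_t$ is the weighted mean of the individual Hessians plus the weighted covariance of the gradients. Thus
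$$|\nabla\log f_t|\le\omega_t\sqrt k,\qquad \|\nabla^2\log f_t\|\le(k+2)\omega_t^2 .$$
Statement 1 follows from (7).

**High noise.** For $t\ge1/2$ we have $r_t\ge1/2$, so $A_t\le e^{-\Omega^2/4}$. Expanding the product and using (17) gives
$$|f_t-1|\le2^kA_t^{c_0k}\le e^{-2k},\qquad |\partial_if_t|\le\omega_te^{-2k}.$$
Hence $|e_t|\le C\sqrt k\,e^{-2k}\le e^{-k}$, which gives statement 2 for these times.

**Low noise.** For $t\le1/2$ we have $\alpha_t\ge1$ and $\sigma_t^2\ge1/2$. Thus $\mathbb E\sin^2(\omega_ty_i)\ge1/3$ under $\nu_t^-$. Write $f=f_t$ and
$$\mathrm{KL}=\int f\log f\,d\nu_t^-,\qquad \mathcal I=\int\frac{|\nabla f|^2}{f}\,d\nu_t^- .$$
Let $\mathbb E_i$ denote integration over $y_i$ under $\nu_t^-$, with the other coordinates fixed. As a function of $y_i$,
$$f=\bar f\,\big(1+\zeta\sin(\omega_ty_i)\big),\qquad \bar f=\mathbb E_if,\qquad |\zeta|\le\tfrac12 .$$
For $|v|\le1/2$ we have $(1+v)\log(1+v)\ge v+v^2/3$. Consequently,
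$$\mathbb E_i\frac{(\partial_if)^2}{f}\le2\omega_t^2\zeta^2\bar f,\qquad \mathbb E_i\Big[f\log\frac f{\bar f}\Big]\ge\frac{\zeta^2\bar f}{9}.$$
By Jensen's inequality $\int\bar f\log\bar f\,d\nu_t^-\ge0$, so $\int f\log(f/\bar f)\,d\nu_t^-\le\mathrm{KL}$. Integrating over the other coordinates and summing over $i$ gives
$$\mathcal I\le18\,\omega_t^2\,k\,\mathrm{KL}.$$
For a log-concave reference measure, the HWI inequality (Otto and Villani, 2000, Theorem 3) implies that relative entropy is at most $W_2$ times the square root of relative Fisher information. Here this reads $\mathrm{KL}\le W(t)\sqrt{\mathcal I}$. Therefore
$$\|e_t\|_{L^2(\nu_t^+)}=\frac t{1-t}\sqrt{\mathcal I}\le Ck\,W(t),$$
which completes statement 2.

**Distance.** The function $\varphi(y)=\max_{\gamma\in\mathcal C}\sum_i\gamma_i\sin(\Omega y_i)$ is $\Omega\sqrt k$-Lipschitz. Under $f_0^\gamma\nu^-$, the sum indexed by $\gamma$ has mean at least $k/6$. Hence $\int\varphi\,d\nu^+\ge k/6$.

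Under $\nu^-$, each sum has independent centered terms in $[-1,1]$. Hoeffding's lemma and the standard bound on a sub-Gaussian maximum give
$$\int\varphi\,d\nu^-\le\sqrt{2k\log|\mathcal C|}\le k/10 .$$
It follows that $W(0)\ge\sqrt k/(15\Omega)$. ∎

### A.6 Proofs of the Two Examples

*Proof of Theorem 2.* Choose $\delta\in(0,1/4)$ with $(1-2\sqrt\delta)(1-4\delta)>1-\kappa$. Set
$$b=2/\delta,\qquad P=(1-4\delta)\Gamma,\qquad d=D-1 .$$
Take $\nu^+$ from Lemma 3. Lemma 1 applies with
$$K=1,\qquad B(t)=(1+2\delta)\frac{P}{2a(t)},\qquad \eta=e^{-(1-\delta-\sqrt\delta)P}.$$
Indeed, statement 2 of Lemma 3 covers $t\le1-\delta$, and statement 1 gives $\|e_t\|_\infty\le\eta$ for $t\ge1-\delta$.

Let $g$ be the resulting field and put $\Delta=\sqrt d\,e^{-(1-2\sqrt\delta)P}$. For large $L$ we have $\Delta\ge e^\Gamma/2\ge L$. We check the other hypotheses of Lemma 2 for $\mu^\pm=(\nu^\pm)^{\otimes d}$.

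- (a) Since $(1+2\delta)(1-4\delta)\le1-2\delta$, we have $1+B(t)\le M/(2a(t))$ for large $L$.
- (b) We have $|g|\le\sqrt d\,e^{P(a(t)-1+\delta)}\le\Delta e^{Ma(t)}$.
- (c) By (8), $\tau_d\le Ce^{-\Gamma}$. The velocity error is at most $\sqrt d\,(\eta+C\Gamma e^{-\Gamma})$. This is at most $\Delta$ for large $L$, since $\delta<\sqrt\delta$.

Lemma 2 gives an $(L,H)$-network with the required terminal bound. Because $\log L=o(\Gamma)$,
$$\varepsilon(F,p^\pm)\le CL\Delta\le\sqrt D\,e^{-(1-\kappa)\Gamma}.$$
Both $p^\pm$ are regular, strongly log-concave products. Finally,
$$W_2(p^+,p^-)\ge\sqrt d\,W(0)\ge c\sqrt d\,P^{-5/2}\ge\sqrt D\,\Gamma^{-3}.\qquad∎$$

*Proof of Theorem 3.* Take $b=1$ and $\delta=1/4$, so that $M=3\Gamma/4$ and $1/2\le a\le1$. Let $k=\lfloor c_1\Gamma\rfloor$ for a small absolute $c_1>0$, and take $\nu^+$ from Lemma 4. Apply Lemma 1 with $K=B=Ck$ and $\eta=e^{-k}$. Put $\Delta=2\sqrt d\,e^{-k}$.

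By (8), for all sufficiently large $d$ we have $\Delta\ge L$ and condition (c) of Lemma 2. If $c_1$ is small enough, then $2Ck\le M/2$, which gives (a). We may also assume $k\le M/4$. For large $L$ this gives
$$|g|\le C\sqrt{dk}\le\Delta e^{M/2}\le\Delta e^{Ma(t)},$$
which is (b).

Lemma 2 now gives an $(L,H)$-network in dimension $D=kd+1$ with terminal term at most $4L^4$. For a small absolute $c>0$,
$$\varepsilon(F,p^\pm)\le CL\sqrt d\,e^{-k}\le\sqrt D\,e^{-c\Gamma},\qquad W_2(p^+,p^-)\ge\sqrt d\,W(0)\ge c\sqrt D.\qquad∎$$

### A.7 Main Theorem

*Proof of Theorem 1.* **Lower bound.** Give any sampler the network of Theorem 2. By the triangle inequality, its output is at distance at least $\frac12W_2(p^+,p^-)$ from one of the two laws. Hence
$$\mathcal K(L,H)\ge\tfrac12\,\Gamma^{-3}e^{(1-\kappa)\Gamma}$$
for every fixed $\kappa\in(0,1)$ and all large $L$.

**Upper bound.** Let $\varepsilon=\varepsilon(F,p_0)$. Let $\bar x_s=\psi_{1,s}(\hat x_0)$ be the true trajectory from the initial noise in (3), so that $\bar x_s\sim p_s$. Fix $t$ and put $Z_s=X_{t,s}(\bar x_t)-\bar x_s$. Then $Z_t=0$ and
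$$|\partial_sZ_s|\le L|Z_s|+\big|\partial_sX_{t,s}(\bar x_t)-u_F(X_{t,s}(\bar x_t),s)\big|+\big|u_F(\bar x_s,s)-u(\bar x_s,s)\big|.$$
The $L^2$ norms of the last two terms sum to at most $\sqrt2\,\varepsilon$. The inequalities of Grönwall and Minkowski give
$$\|Z_s\|_2\le\sqrt2\,\varepsilon\,(t-s)\,e^{L(t-s)} .$$

Let $h_i=t_{i-1}-t_i=(2i-1)/n^2$. The $i$th jump is $(1+Hh_i)$-Lipschitz, so
$$\|\hat x_i-\bar x_{t_i}\|_2\le(1+Hh_i)\,\|\hat x_{i-1}-\bar x_{t_{i-1}}\|_2+\sqrt2\,\varepsilon\,h_ie^{Lh_i}.$$
Since $n^2\ge2L/\ell$ and $H=\sqrt L\,e^\ell$,
$$Lh_i\le i\ell,\qquad 1+Hh_i\le1+2H/n\le e^\ell\big(1+\sqrt{2\ell}\big).$$
Unrolling the recursion and using $\sum_ih_i=1$ gives
$$W_2\big(\operatorname{Law}(\hat x_n),p_0\big)\le\sqrt2\,\varepsilon\sum_{i=1}^nh_i\,e^{i\ell}\,e^{(n-i)\ell}\big(1+\sqrt{2\ell}\big)^{n-i}\le\sqrt2\,\varepsilon\,e^{n\ell}\big(1+\sqrt{2\ell}\big)^n .$$
Finally, $n\ell\le\Gamma+\ell=(1+o(1))\Gamma$ and $\log(1+\sqrt{2\ell})=o(\ell)$. Thus $\log\mathcal K(L,H)\le(1+o(1))\Gamma$. ∎

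### A.8 The Initial Velocity Bound

We recall the proof of (4). Along a true trajectory $\bar x_t$, the curve $t\mapsto X_{t,0}(\bar x_t)$ is Lipschitz and joins $\bar x_0$ to $X_{1,0}(\bar x_1)$. Each $p_t$ with $t>0$ has a density. By the theorems of Rademacher and Fubini, the chain rule therefore holds almost surely for almost every $t$:
$$\frac{d}{dt}X_{t,0}(\bar x_t)=\big(\partial_tX_{t,0}+\nabla X_{t,0}\,u_F\big)+\nabla X_{t,0}\,(u-u_F).$$
Since $\|\nabla X_{t,0}\|\le1+H$, integration and Minkowski's inequality give (4).

The networks of Lemma 2 satisfy the local Lipschitz assumption. The function $Q_0$ is smooth in $(q,t)$. The right side of (10) is locally bounded and locally Lipschitz in $(Y_s,q,t)$, uniformly in $s$, so $Y_0$ is locally Lipschitz in $(y,q,t)$.
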